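# The Price of Adapting to Adversarial Transitions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an episodic Markov decision process (MDP) with $K$ layers, $S$ states and $A$ actions per layer, adversarial losses, and bandit feedback. If the transition kernel is fixed, regret $\mathrm{poly}(S,A,K)\sqrt T$ is achievable over $T$ episodes. If an oblivious adversary changes the kernel in every episode, Wang, Ji, Shi and Zou (2026) obtain regret $\sqrt{(SA)^KT}$ against history-dependent policies. Their guarantee stays exponential even when the kernel never changes. *What does it cost not to know which case holds?*

We determine this cost up to factors polynomial in $S,A,K$ and $\log T$. Let
$$b=\min\{A\sqrt S,\ \max\{S,A\}\}.$$
Among learners with regret $\mathrm{poly}\cdot\sqrt T$ on fixed kernels, the optimal regret on adversarial kernels is $\min\{T,b^K\sqrt T\}$. More generally, allowing regret $B$ on fixed kernels lowers this to $\min\{T,b^KT/B\}$, and no further, until it reaches $\sqrt{(SA)^KT}$. The two known guarantees can therefore be combined without exponential loss exactly when $S=A$. Our algorithm tests the dynamics without changing its state-action visitation probabilities. It improves exponentially on black-box model selection, which gives base $SA$ in place of $b$.

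## 1 Introduction

In episodic reinforcement learning (RL), a learner takes $K$ actions in each of $T$ episodes and observes only the states and losses along its own trajectory. Its regret is its total loss minus that of the best fixed policy.

Much is known when the losses are adversarial and the unknown transition kernel is fixed. The regret is then $\sqrt T$ times a polynomial in the size of the MDP (Jin et al., 2020). Jin et al. (2023) extend this to $\sqrt T+C^P$, where $C^P$ is the total deviation of the kernels from a fixed one. That bound can be linear in $T$. Wang et al. (2026) treat arbitrary kernels. They show that the best policy may depend on the history, and their algorithm AD-FTRL has regret $\widetilde O(\sqrt{(SA)^KT})$ against it.

A learner is rarely told whether its environment has stable dynamics. Choosing the first kind of algorithm risks linear regret. Choosing the second gives up polynomial guarantees on ordinary MDPs. This leads to the question:

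> *How robust to adversarial transitions can a learner be while keeping polynomial regret when the transitions are fixed?*

We answer it with matching upper and lower bounds. Up to polynomial factors, the guarantees compare as follows.

| Learner | Fixed kernel | Adversarial kernels |
|---|---|---|
| Jin et al. (2023) | $\sqrt T$ | up to $T$ |
| Wang et al. (2026) | $(SA)^{K/2}\sqrt T$ | $(SA)^{K/2}\sqrt T$ |
| Black-box model selection | $\sqrt T$ | $(SA)^K\sqrt T$ |
| **This paper (optimal)** | $\sqrt T$ | $b^K\sqrt T$ |

The base has three regimes:
$$
b=\begin{cases}A,& S\le A,\\ S,& A\le S\le A^2,\\ A\sqrt S,& S\ge A^2.\end{cases}
$$

### 1.1 Challenges

An adversary can hide a profitable history-dependent policy in an environment whose one-step statistics look Markovian. Noticing it requires experiments on whole trajectories. If the kernel is in fact fixed, these experiments may be wasteful, and under adversarial losses the learner does not know in advance which ones are cheap.

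Model selection guards against the hidden policy by trying to learn it. To do better, we must detect that it exists from far fewer samples than AD-FTRL uses to find it. The test has to work with an unknown reference kernel and with samples that are not identically distributed.

The lower bound has a difficulty of its own. The learner designs its experiments adaptively, so the usual second-moment calculation for a fixed design does not apply. Averaging Kullback–Leibler divergences over individual hard instances gives only the base $A$.

### 1.2 Contributions

1. *Exploration that preserves occupancy.* We recorrelate the actions of a Markov policy so that it executes entire test policies, while every state-action visitation probability in the reference model stays the same.

2. *One algorithm for both regimes.* For $\sqrt T\le B\le\sqrt{(SA)^KT}$, Audited FTRL has regret $B$ on fixed kernels and $b^KT/B+\sqrt{(SA)^KT}$ on arbitrary kernels, up to polynomial factors. Losses are adversarial and kernels are unknown in both cases.

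3. *A matching lower bound.* Every learner with regret $B$ on fixed kernels has regret at least $\min\{T,b^KT/B\}$ on arbitrary kernels, up to polynomial factors. The two bounds agree in the base of the exponential for all $S,A\ge2$.

### 1.3 Related Works

***Upper Bound Analysis.*** Wang et al. (2026) and Jin et al. (2023) are the closest works. Li and Tsuchiya (2026) and Zhang (2026) sharpen the fixed-kernel rate. Schlisselberg et al. (2026) allow a given number of adversarial layers, with regret exponential in that number. These guarantees do not combine polynomial regret on fixed kernels with sublinear regret on all kernel sequences. The best such combination we can extract from earlier work uses Corral (Agarwal et al., 2017), whose standard analysis gives the pair $(B,(SA)^KT/B)$.

We build on several known ideas. Testing and then switching algorithms appears in Bubeck and Slivkins (2012). Foster et al. (2019) use estimation with few samples for model selection in linear contextual bandits. Our bonuses are a variant of the negative-regret and amortized-bonus techniques of Agarwal et al. (2017) and Jin et al. (2023). Our test statistic adapts that of Acharya et al. (2015). We spread samples across scales as in Levin (1987), and use the second-moment method on trees as in Lyons (1992).

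***Lower Bound Analysis.*** Lattimore (2015) studies regret frontiers for bandits. Marinov and Zimmert (2021) prove that Corral-type tradeoffs are optimal for contextual bandits with adaptive adversaries. Our adversary is oblivious, as in Wang et al. (2026), and the tradeoff here is exponentially better. Our hard MDPs modify the hidden-path constructions of Tian et al. (2021) and Wang et al. (2026), and add random signs in the manner of Paninski (2008). We do not use the lower bound theorem of Wang et al.

## 2 Preliminaries

There are layers $k=0,\dots,K-1$, each with $S$ states and $A$ actions, where $S,A,T\ge2$ and $K\ge3$. We write $z=(s,a)$ for one of the $D=KSA$ state-action pairs, and put $N=(SA)^K$.

Before play, the adversary chooses kernels $P_1,\dots,P_T$, each including an initial distribution, and losses $\ell_t(z)\in[0,1/K]$. In episode $t$, the learner observes its trajectory $\tau_t=(s^0,a^0,\dots,s^{K-1},a^{K-1})$ and the losses on it. For any function $f$ of pairs, let $f(\tau)=\sum_{z\in\tau}f(z)$. Thus $\ell_t(\tau)\in[0,1]$.

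A policy maps state-action histories to action distributions. A deterministic policy $\sigma$ is consistent with a set $\mathcal T(\sigma)$ of $S^K$ trajectories. If $F_t(\tau)$ is the product of the initial and transition probabilities along $\tau$, the value of $\sigma$ is
$$V_t(\sigma)=\sum_{\tau\in\mathcal T(\sigma)}F_t(\tau)\ell_t(\tau).$$
Let $\pi^*$ minimize $\sum_tV_t$ over all history-dependent policies. It can be taken deterministic. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(\ell_t(\tau_t)-V_t(\pi^*)\big).$$
For a given learner, $R^{\rm adv}$ is the supremum of $\mathrm{Reg}_T$ over all sequences. The supremum over sequences with $P_1=\dots=P_T$ is $R^{\rm fix}$.

Throughout,
$$\Gamma=c_0(KSA)^3\log^2(KSAT)$$
for a sufficiently large absolute constant $c_0$. We write $x\lesssim y$ if $x\le\Gamma^cy$ for an absolute constant $c$. The notation $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

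Given a reference kernel $\hat P$, let $\hat F(\tau)$ be its trajectory weights and $\hat q^\pi(z)$ the probability that $\pi$ visits $z$. These occupancy measures form a polytope $\mathcal Q$. It is the set of nonnegative solutions of the flow equations, and also the convex hull of the occupancies of deterministic Markov policies. Each $q\in\mathcal Q$ is realized by the Markov policy $\pi_q(a\mid s)\propto q(s,a)$.

## 3 Warm-Up: Three Tools for Testing the Dynamics

The three lemmas of this section are proved in Appendix C.

***Probes.*** A randomized Markov policy follows a prescribed trajectory with probability proportional to a *product* of $K$ action probabilities. We replace this product by a *minimum* of occupancies.

Given $q\in\mathcal Q$ and a deterministic policy $\sigma$, a **probe** draws a single threshold $u$ uniformly from $[0,1]$. It follows $\sigma$ as long as the prescribed pair $z$ has $q(z)\ge u$. At the first violation it aborts, and it follows $\pi_q$ from that step on.

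**Lemma 3.1.** *The occupancy $q^{\rm pr}$ of the probe under $\hat P$ satisfies $q^{\rm pr}\le(K+1)q$. Consequently,*
$$q^{\rm rest}=\frac{(K+2)q-q^{\rm pr}}{K+1}\in\mathcal Q.$$

Probing with probability $1/(K+2)$ and otherwise playing $\pi_{q^{\rm rest}}$ therefore has occupancy exactly $q$. If the model is correct, probing costs nothing, whatever the losses are.

***Collision Statistic.*** A discrepancy spread over $d$ cells can be detected once its chi-square size is about $\sqrt d$. We need a version for samples that are not identically distributed.

**Lemma 3.2.** *Let $Y_1,\dots,Y_n$ be independent with values in $\Omega\cup\{\bot\}$, where $|\Omega|=d$ and $\Pr[Y_t=\tau]\le\alpha$ for each $\tau\in\Omega$. Let $X(\tau)$ count the occurrences of $\tau$, let $m=\mathbb EX$, and let $\theta=\sqrt d+\alpha d$. Fix vectors with $0\le\hat m\le w$ and $w\ge\theta/d$. Define*
$$Z=\sum_{\tau\in\Omega}\frac{(X-\hat m)^2-X}{w},\qquad \delta=\sum_{\tau\in\Omega}\frac{(m-\hat m)^2}{w}.$$
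*With probability at least $1-5de^{-\Gamma}$,*
$$|Z-\delta|\le\delta/2+\Gamma^9\theta.\tag{1}$$

***Random Test Policies.*** A *uniform policy* is a deterministic policy obtained by drawing an independent uniform action for every history.

**Lemma 3.3.** *Let $W\subseteq\mathcal T(\pi^*)$. A uniform policy $\sigma$ satisfies*
$$\Pr[\mathcal T(\sigma)\cap W\ne\emptyset]\ge\frac{|W|}{(K+1)\max\{S,A\}^K}.$$

These lemmas explain the two terms in $b$. A uniform policy shares an expected fraction $A^{-K}$ of the trajectories of $\pi^*$. A collision test on its $S^K$ trajectories thus suggests a cost of $A^KS^{K/2}$. Alternatively, we can look for one shared trajectory that is individually anomalous, and Lemma 3.3 suggests a cost of $\max\{S,A\}^K$. The algorithm runs both tests.

## 4 Audited FTRL Algorithm

The algorithm works in phases. We treat the initial distribution as the transition out of a dummy pair visited once per episode. At the start of a phase, let $n_0(z)$ and $n_0(z,s')$ count all earlier visits and transitions, and set
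$$\hat P(s'\mid z)=\frac{n_0(z,s')+1}{n_0(z)+S}.$$

Within a phase, the algorithm maintains loss estimates $\hat L(z)$ and bonuses $\beta(z)$ for the $D$ real pairs. They define a distribution $p$ over deterministic Markov policies and an occupancy $q$:
$$
p(\pi)\propto e^{-\eta\langle\hat q^\pi,\hat L-\beta\rangle},\qquad
q=\Big(1-\frac1T\Big)\mathbb E_{\pi\sim p}\,\hat q^\pi+\frac1T\hat q^{\rm unif}.\tag{2}
$$
Here $\eta=T^{-1/2}$, and $\hat q^{\rm unif}$ is the occupancy of uniformly random actions. Put $M=\lceil2\Gamma(K+1)N\rceil$, $h_M=\sum_{i\le M}1/i$, and $\nu_i=1/(ih_M)$.

**Algorithm 1 (Audited FTRL with budget $B$).** At the start of each phase, form $\hat P$, set $\hat L\equiv0$ and $\beta\equiv B$, and draw fresh independent uniform policies $\sigma_1,\dots,\sigma_M$. In episode $t$ of the phase:

1. While some $z$ has $q(z)\beta(z)<B$, increase $\beta(z)$ by one and recompute (2). Call the results $q_t$ and $\beta_t$.
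2. Toss a fair coin.
   - *Learning episode.* Play $\pi_{q_t}$. For each $z\in\tau_t$, add $2\ell_t(z)/q_t(z)$ to $\hat L(z)$.
   - *Audit episode.* Draw $i\sim\nu$. With probability $1/(K+2)$, run the probe for $(q_t,\sigma_i)$, and *mark* it with probability $\ell_t(\tau_t)$. Otherwise play the corresponding $\pi_{q^{\rm rest}}$.
3. If check (C1) or (C2) below fails, run AD-FTRL for all remaining episodes.
4. If some pair $z$, possibly the dummy, has been visited $n_0(z)+1$ times in this phase, start a new phase.

To state the checks, let $\Lambda_t$ be the loss incurred so far in the phase, and let $\hat L_t$ be the estimate after episode $t$. Put $\tilde L_t(z)=\min\{\hat L_t(z),T/K\}$ and $\rho_t(z)=\beta_t(z)/B$. The *level* of a trajectory $\tau$ at time $t$ is $\lceil\log_2\max_{z\in\tau}\rho_t(z)\rceil$.

**(C1) The model certifies low regret.** We require
$$\Lambda_t\le\min_{q\in\mathcal Q}\langle q,\tilde L_t-\beta_t/2\rangle+\Gamma^3B.$$

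**(C2) The probes agree with the model.** Consider every $i\le M$ and every level $j$. Let $\Omega$ be either the set of all level-$j$ trajectories in $\mathcal T(\sigma_i)$, if it is nonempty, or any singleton subset of that set. Let $X(\tau)$ count the marked probes of $\sigma_i$ in this phase that had $u\le2^{-j}$ and trajectory $\tau$. Set
$$
\alpha=\frac{\nu_i2^{-j}}{K+2},\qquad
\hat m(\tau)=\frac\alpha2\hat F(\tau)\tilde L_t(\tau),\qquad
w(\tau)=\alpha T\hat F(\tau)+\frac\theta d,
$$
with $d$, $\theta$ and $Z$ as in Lemma 3.2. We require $Z\le2\Gamma^9\theta$ for each such $\Omega$.

**Remark 1.** High-level trajectories are rarely probed, so (C2) says little about them. They also carry large bonuses, so (C1) leaves a large margin on them. The analysis balances these two effects.

## 5 Theoretical Results: The Optimal Regret Tradeoff

We first state the guarantee of the algorithm, and then the matching lower bound.

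**Theorem 5.1.** *For $\sqrt T\le B\le\sqrt{NT}$, Algorithm 1 satisfies*
$$R^{\rm fix}\lesssim B,\qquad R^{\rm adv}\lesssim\frac{b^KT}{B}+\sqrt{NT}.$$

**Theorem 5.2 (Lower Bound).** *Every learner satisfies*
$$R^{\rm adv}\gtrsim\min\Big\{T,\ \frac{b^KT}{R^{\rm fix}}\Big\}.$$

We have $b\ge\sqrt{SA}$, with equality exactly when $S=A$. Combining the theorems with the trivial bound $\mathrm{Reg}_T\le T$ gives the following.

**Corollary 5.3.** *Let $\sqrt T\le B\le b^K\sqrt{T/N}$. Among learners with $R^{\rm fix}\lesssim B$, the optimal value of $R^{\rm adv}$ is $\min\{T,b^KT/B\}$, up to polynomial factors.*

Three consequences deserve mention.

- If $S=A$, one learner has both $R^{\rm fix}\lesssim\sqrt T$ and $R^{\rm adv}\lesssim\sqrt{(SA)^KT}$.
- If $S\ne A$, no learner has both guarantees. For fixed $S,A$ and $T=\lceil b^{2K}\rceil$, the loss is exponential in $K$. In particular, no learner attains the minimum of the bounds of Jin et al. (2023) and Wang et al. (2026).
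- If $S\le A$, the comparator in our lower bound is a fixed action sequence. In this regime, a learner with polynomial regret on fixed kernels can compete with *all* history-dependent policies at the price of competing with action sequences.

**Remark 2.** The results are statistical. The hidden polynomials are large, and Algorithm 1 is not computationally efficient. The upper bound uses obliviousness. It does not provide an intermediate $\sqrt T+C^P$ guarantee for small positive corruption.

## 6 Proof Sketch of the Lower Bound

The first action is either safe or risky, and a risky action costs about $\Delta$. In a fixed-kernel null environment, nothing else matters. A learner can therefore afford only about $R^{\rm fix}/\Delta$ risky episodes.

In the alternative environment, a risky start followed by a secret policy gains about $\Delta$. The adversary records agreement with that policy on a hidden path, which it redraws in every episode. The observed states remain independent and uniform.

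We show that distinguishing the environments takes about $b^K/\Delta^2$ risky episodes. The likelihood ratio factors over the tree of histories. As long as every subtree has likelihood ratio near one, the posterior probability of a given sequence of $j$ secret actions is $O(A^{-j})$. This bounds the quadratic variation of every subtree's likelihood ratio, which in turn keeps it near one. A stopping time makes the argument valid for adaptive learners. Taking $\Delta\approx b^K/R^{\rm fix}$ proves the theorem. Appendix B gives the details.

## 7 Conclusion

We determined the optimal regret under adversarial transitions for learners that keep polynomial regret on ordinary MDPs. We also determined the tradeoff from that point down to the guarantee of AD-FTRL. Both are governed by the cost of detecting that a Markov model is wrong along some policy, whose exponential base is $\min\{A\sqrt S,\max\{S,A\}\}$. It remains open whether the same adversarial regret is compatible with a $\sqrt T+C^P$ bound at every corruption level.

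## A Upper Bound Analysis

### A.1 Notation and Preliminaries

We use Freedman's (1975) inequality in the following form. Let a martingale start at zero and have increments bounded by $a$ in absolute value, and fix $V$. With probability at least $1-2e^{-\Gamma}$, its absolute value is at most $\sqrt{2V\Gamma}+a\Gamma$ at every time at which its total conditional variance is at most $V$.

From AD-FTRL we need only expected regret $\lesssim\sqrt{NT}$ on every sequence. For completeness, exponential weights over deterministic policies also has this guarantee. There are at most $A^{2S^K}$ distinct sets $\mathcal T(\sigma)$. The estimate
$$\frac{\ell_t(\tau_t)\mathbf 1\{\tau_t\in\mathcal T(\sigma)\}}{\Pr_{\sigma'}[\tau_t\in\mathcal T(\sigma')]},$$
with $\sigma'$ drawn from the current weights, is unbiased for $V_t(\sigma)$. Its weighted second moment is at most $\sum_\tau F_t(\tau)=A^K$. The standard bound gives regret $2\sqrt{NT\log A}$.

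Assume $T\ge\Gamma^4$, since otherwise $\mathrm{Reg}_T\le T\lesssim1$. In particular $B\ge\Gamma^2$.

Fix a phase and condition on everything before it. For the analysis, let it continue to the end of the horizon, ignoring steps 3 and 4. Every entry of $\hat P$ is at least $1/(T+S)$, so (2) gives $q(z)\ge1/(AT(T+S))$. Hence step 1 terminates, and
$$
1\le\rho_t(z)\le1+AT(T+S),\qquad q_{t'}(z)\ge1/\rho_t(z)\quad\text{for }t'\le t.\tag{3}
$$
There are thus $O(\log(SAT))$ levels. Each union bound within a phase involves at most $e^{\Gamma/4}$ events.

Let $\mathcal G$ be generated by the fair coins and the learning episodes. All $q_t,\beta_t,\hat L_t$ are $\mathcal G$-measurable, and the policies $\sigma_i$ are independent of $\mathcal G$. Since the adversary is oblivious, the audit episodes are independent given $\mathcal G$ and these policies. Define
$$\mathcal L_t(\tau)=2\sum_{t'\le t,\ t'\text{ audit}}F_{t'}(\tau)\ell_{t'}(\tau).$$

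Consider a test in (C2) at time $t$. By (3), no probe so far with $u\le2^{-j}$ would abort along a trajectory $\tau\in\Omega$. So an audit episode $t'$ contributes to $X(\tau)$ with probability exactly $\alpha F_{t'}(\tau)\ell_{t'}(\tau)\le\alpha$. Lemma 3.2 therefore applies conditionally, with
$$m(\tau)=\alpha\mathcal L_t(\tau)/2.\tag{4}$$
In both lemmas below, the good event includes (1) for every test at every time.

### A.2 A Correct Model Passes the Checks

Let $L_t(z)=\sum_{t'\le t}\ell_{t'}(z)$, and let $n_t(z)$ count visits within the phase.

**Lemma A.1.** *Suppose every kernel in the phase equals $\hat P$. With probability at least $1-e^{-\Gamma/2}$, for all $t$ and all real pairs $z$:*

*(a) $|\tilde L_t(z)-L_t(z)|\le\Gamma\sqrt{T\rho_t(z)}$;*

*(b) $t/\rho_t(z)\le2n_t(z)+2\Gamma$;*

*(c) checks (C1) and (C2) pass.*

*Proof.* Let $\hat\ell_t=\hat L_t-\hat L_{t-1}$. Its $z$-coordinate has conditional mean $\ell_t(z)$. Its size and conditional variance are both $O(\rho_t(z))$. For each power of two, apply Freedman's inequality to the martingale stopped just before the predictable process $\rho_t(z)$ exceeds that power. This gives
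$$|\hat L_t-L_t|=O\big(\sqrt{T\rho_t\Gamma}+\rho_t\Gamma\big).\tag{5}$$
Clipping does not increase the error and keeps it below $T$. Since $\min\{T,\rho_t\Gamma\}\le\sqrt{T\rho_t\Gamma}$, part (a) follows. From (5), $B\ge\Gamma^2$ and $B^2\ge T$, we also get
$$\hat L_t-\tilde L_t\le(\hat L_t-L_t)_+\le\beta_t/2+O(\Gamma B).\tag{6}$$

By Lemma 3.1, episode $t$ visits $z$ with conditional probability $q_t(z)$. Thus
$$\exp\Big((1-1/e)\sum_{t'\le t}q_{t'}(z)-n_t(z)\Big)$$
is a supermartingale. Markov's inequality and (3) give (b).

For (C1), consider the potential
$$\Phi=\frac1\eta\log\sum_\pi e^{-\eta\langle\hat q^\pi,\hat L-\beta\rangle}.$$
Initially $\Phi=KB+KS\sqrt T\log A\le\Gamma B$. One bonus increment at $z$ raises it by at most
$$2\mathbb E_p\hat q^\pi(z)\le4q(z)\le4B/\beta(z).$$
By (3) and a harmonic sum, all increments together raise it by at most $\Gamma B$.

The loss update in episode $t$ lowers $\Phi$ by
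$$x_t=-\frac1\eta\log\mathbb E_pe^{-\eta\langle\hat q^\pi,\hat\ell_t\rangle}.$$
Jensen's inequality gives $0\le x_t\le2\langle q_t,\hat\ell_t\rangle\le4$. Also,
$$x_t\ge\mathbb E_p\langle\hat q^\pi,\hat\ell_t\rangle-\frac\eta2\mathbb E_p\langle\hat q^\pi,\hat\ell_t\rangle^2.$$
Write $\mathbb E_t$ for expectation given the past. We have $\langle\hat q^\pi,\hat\ell_t\rangle^2\le K\sum_z\hat q^\pi(z)\hat\ell_t(z)^2$ and $\mathbb E_t\hat\ell_t(z)^2\le2/(K^2q_t(z))$. Therefore
$$\mathbb E_tx_t\ge\langle q_t,\ell_t\rangle-1/T-2\eta D.$$
Lemma 3.1 gives $\mathbb E_t\ell_t(\tau_t)=\langle q_t,\ell_t\rangle$. By Azuma's inequality, $\sum_{t'\le t}x_{t'}\ge\Lambda_t-\Gamma B$. Since $\Phi\ge-\min_{q\in\mathcal Q}\langle q,\hat L_t-\beta_t\rangle$, we obtain
$$\Lambda_t\le\min_{q\in\mathcal Q}\langle q,\hat L_t-\beta_t\rangle+3\Gamma B.$$
Together with (6) and $\sum_zq(z)=K$, this proves (C1).

For (C2), Azuma's inequality shows that twice the audit-episode sum of $\ell_{t'}(z)$ is within $\Gamma\sqrt T$ of $L_t(z)$. By (a) and (4), each level-$j$ trajectory satisfies
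$$|m-\hat m|\le\alpha\hat F K\Gamma\sqrt{T2^j}.$$
The weights $\hat F$ sum to one over $\mathcal T(\sigma_i)$, and $\alpha2^j\le1$. Hence $\delta\le K^2\Gamma^2$, and (1) gives $Z\le2\Gamma^9\theta$. ∎

### A.3 Passing the Checks Implies Low Regret

**Lemma A.2.** *For arbitrary kernels, with probability at least $1-e^{-\Gamma/2}$, every time $t$ at which both checks pass satisfies*
$$\Lambda_t-\sum_{t'\le t}V_{t'}(\pi^*)\lesssim B+\frac{b^KT}{B}+\sqrt{NT}.$$

*Proof.* Fix $t$. Let $\mathcal T_j$ be the set of level-$j$ trajectories of $\pi^*$, and define
$$
x=(\hat F\tilde L_t-\mathcal L_t)_+,\qquad g=\frac{x^2}{T\hat F},\qquad
G_j=\sum_{\tau\in\mathcal T_j}g(\tau),\qquad\omega_j=\sum_{\tau\in\mathcal T_j}\hat F(\tau)\le1.
$$
These quantities are $\mathcal G$-measurable.

**Step 1: Reduction to $G_j$.** By Azuma's inequality for the fair coins, $\sum_{\tau\in\mathcal T(\pi^*)}\mathcal L_t(\tau)$ is within $\Gamma\sqrt T$ of $\sum_{t'\le t}V_{t'}(\pi^*)$. Also $\beta_t(\tau)\ge B2^{j-1}$ on $\mathcal T_j$. Apply (C1) with $q=\hat q^{\pi^*}$, and bound $\sum_{\mathcal T_j}x$ by Cauchy–Schwarz:
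$$
\Lambda_t-\sum_{t'\le t}V_{t'}(\pi^*)\le2\Gamma^3B+\sum_j\Big(\sqrt{T\omega_jG_j}-\frac{\omega_j2^jB}{4}\Big).\tag{7}
$$

**Step 2: What one test certifies.** If a test passes, (1) gives $\delta\le6\Gamma^9\theta$. Put $v=\alpha T\hat F$ and $y=(\hat m-m)_+=\alpha x/2\le v$. Considering the cases $v\ge\theta/d$ and $v<\theta/d$ shows that
$$y^2/v\le2y^2/w+\theta/d.$$
Since $y^2/v=\alpha g/4$, summing gives $\sum_\Omega g\le52\Gamma^9\theta/\alpha$. Moreover $1/\alpha\le\Gamma i2^j$, so
$$\sum_{\tau\in\Omega}g(\tau)\le\Gamma^{11}\big(i2^j\sqrt d+d\big).\tag{8}$$

We will use the following sampling fact. If a $\mathcal G$-measurable property holds for a uniform policy with probability above $\Gamma/i$, then one of $\sigma_1,\dots,\sigma_i$ has it, except with probability $e^{-\Gamma}$. We take a union bound over $t,j,i$ and the two properties used next.

**Step 3: The tests on whole levels.** Let $G(\sigma)=\sum_{\tau\in\mathcal T_j\cap\mathcal T(\sigma)}g(\tau)$. For a uniform policy, $0\le G(\sigma)\le G_j$ and $\mathbb E_\sigma G(\sigma)=A^{-K}G_j$. Put $a_0=\Gamma^{11}S^K$ and $a_1=\Gamma^{11}2^jS^{K/2}$. By (8) and the sampling fact,
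$$\Pr_\sigma[G(\sigma)>a_0+a_1i]\le\Gamma/i\qquad(1\le i\le M).$$
Summing these tails gives
$$A^{-K}G_j\le a_0+a_1(1+\Gamma h_M)+G_j\Gamma/M.$$
As $\Gamma/M\le A^{-K}/2$, we conclude that
$$G_j\lesssim N+2^j(A\sqrt S)^K.\tag{9}$$

**Step 4: The singleton tests.** Put $a_2=2\Gamma^{11}2^j$ and $W_i=\{\tau\in\mathcal T_j:g(\tau)>a_2i\}$. By (8) with $d=1$, none of $\sigma_1,\dots,\sigma_i$ is consistent with a member of $W_i$. The sampling fact and Lemma 3.3 give
$$|W_i|\le\Gamma(K+1)\max\{S,A\}^K/i.$$
In particular $W_M=\emptyset$. Hence
$$G_j\le a_2\Big(S^K+\sum_{i<M}|W_i|\Big)\lesssim2^j\max\{S,A\}^K.\tag{10}$$

**Step 5: Cancellation by the bonus.** By (9) and (10), $G_j\le\Gamma^c(2^jb^K+N)$ for an absolute constant $c$. The inequality of arithmetic and geometric means gives
$$\sqrt{T\omega_jG_j}\le\frac{\omega_j2^jB}{4}+\frac{\Gamma^cb^KT}{B}+\sqrt{\Gamma^cNT}.$$
Substituting this into (7) proves the lemma. ∎

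### A.4 Proof of Theorem 5.1

Each completed phase doubles $n_0(z)+1$ for some pair. So there are at most $1+(D+1)\log_2(T+1)\le\Gamma$ phases.

**Arbitrary kernels.** Apply Lemma A.2 to each phase at the last time its checks pass. The episode in which a check fails costs at most one. The remaining episodes cost $\lesssim\sqrt{NT}$ in expectation. The exceptional events contribute $O(1)$. Since $B\le\sqrt{NT}$, the bound on $R^{\rm adv}$ follows.

**A fixed kernel $P$.** Write
$$\chi^2(z)=\sum_{s'}\frac{(P(s'\mid z)-\hat P(s'\mid z))^2}{\hat P(s'\mid z)},$$
with $\chi^2(z)=0$ in the last layer. Let $\iota=\log(4DST^2)$.

Successive transitions out of $z$ are i.i.d. Apply Bernstein's inequality with a union bound over pairs, next states and sample sizes. With probability at least $1-1/T$, every count $k=n_0(z,s')$ is within $\sqrt{2\mu\iota}+\iota$ of $\mu=n_0(z)P(s'\mid z)$. If $\mu\ge32\iota$, then $k\ge\mu/2$. Otherwise $|k-\mu|\le9\iota$. In either case $(k-\mu)^2=O(\iota^2(k+1))$. Thus every phase starts with
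$$
\chi^2(z)=\sum_{s'}\frac{(k-\mu+1-SP(s'\mid z))^2}{(n_0(z)+S)(k+1)}
\le\frac{O(S^2\iota^2)}{n_0(z)+1}\le\frac{\Gamma}{8D(n_0(z)+1)}.\tag{11}
$$

Condition on a phase that starts with (11), and stop it according to step 4. Let $\mathsf{LR}$ be the likelihood ratio of its data under $P$ relative to $\hat P$. Under $\hat P$, the process
$$\mathsf{LR}_t^2\prod_z(1+\chi^2(z))^{-n_t(z)}$$
is a mean-one martingale. Since $n_t(z)\le n_0(z)+1$, inequality (11) gives $\mathbb E_{\hat P}\mathsf{LR}^2\le e^{\Gamma/4}$. By Cauchy–Schwarz, the conclusions of Lemma A.1 hold throughout the phase under the true kernel, except with probability
$$\sqrt{e^{-\Gamma/2}e^{\Gamma/4}}=e^{-\Gamma/8}.$$
In particular, no check fails.

Let $t$ be the length of the phase. Let $\epsilon(z)\le\sqrt{\chi^2(z)}$ be the total variation distance between the two kernels at $z$. Coupling the executions of $\pi^*$ until their first disagreement gives
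$$\sum_{t'\le t}V_{t'}(\pi^*)\ge\langle\hat q^{\pi^*},L_t\rangle-t\sum_z\hat q^{\pi^*}(z)\epsilon(z),$$
where the last sum includes the dummy pair. For real pairs, Lemma A.1(b) gives $t\le4\Gamma\rho_t(z)(n_0(z)+1)$, so $t\epsilon(z)\le2\Gamma\sqrt{T\rho_t(z)}$. For the dummy pair, $t\le n_0+1$ gives $t\epsilon\le\sqrt{\Gamma T}$.

Combining these bounds with (C1) and Lemma A.1(a),
$$
\Lambda_t-\sum_{t'\le t}V_{t'}(\pi^*)
\le2\Gamma^3B+\sum_z\hat q^{\pi^*}(z)\Big(3\Gamma\sqrt{T\rho_t(z)}-\frac{B\rho_t(z)}2\Big)
\le2\Gamma^3B+\frac{9K\Gamma^2T}{2B}\lesssim B.
$$
Summing over phases and adding $O(1)$ for the exceptional events proves $R^{\rm fix}\lesssim B$. ∎

## B Lower Bound Analysis

### B.1 Hard MDPs Design

Put $H=K-2$ and fix $0<\Delta\le\Gamma^{-3}$. The initial state is fixed. One initial action is *safe* and has loss zero. The others are *risky* and have loss $\Delta/(4K)$. Layers $1,\dots,H$ have loss zero.

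Give each action of layer $H+1$ a sign, using both signs. The loss in that layer is
$$\ell(s,a)=\frac{1-\mathrm{sgn}(a)y(s)}{2K},$$
where the $y(s)$ are random signs drawn afresh for each episode.

**The null environment.** All transitions are uniform, and all $y(s)$ are independent and unbiased. The kernel is fixed.

**The alternative environment.** A secret consists of actions $\phi(s^1,\dots,s^k)$ for $1\le k\le H$ and signs $\xi(s^1,\dots,s^H)$. For each episode, draw independent uniform states $\bar s^1,\dots,\bar s^{H+1}$, and define the MDP as follows.

- Risky initial actions lead to $\bar s^1$.
- For $1\le k\le H$, the pair $(\bar s^k,\phi(\bar s^1,\dots,\bar s^k))$ leads to $\bar s^{k+1}$.
- Every other pair in a layer $k\le H$ leads to a uniform state different from $\bar s^{k+1}$.
- The sign $y(\bar s^{H+1})$ has mean $\Delta\xi(\bar s^1,\dots,\bar s^H)$. All other signs are unbiased.

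Each draw is a Markov kernel with a loss function, and all draws can be made before play.

Since $\bar s^{k+1}$ is uniform and independent of the past, each observed state after the initial one is uniform given the past. A learner that leaves the hidden path never returns to it. Hence the observations differ from the null in just one way. If the start is risky and $a^k=\phi(s^1,\dots,s^k)$ for all $1\le k\le H$, the observed sign has mean $\Delta\xi(s^1,\dots,s^H)$.

### B.2 Episode-History Analysis

**Lemma B.1.** *Let $n\le T$ and $n\Delta^2\le\Gamma^{-5}b^H$. There is a prior on secrets with the following property. For every learner stopped just before its $(n+1)$-st risky episode, the null and the mixture of alternatives are within total variation distance $1/4$.*

*Proof.* **Case $S\le A$.** Let $\phi$ be a uniformly random action sequence that ignores the states, and let $\xi\equiv1$. Under the null, the expected number of risky episodes matching $\phi$, averaged over $\phi$, is at most $nA^{-H}$. Each contributes $-\frac12\log(1-\Delta^2)\le\Delta^2$ to the Kullback–Leibler divergence from the null to the alternative. The average divergence is at most $\Gamma^{-5}$. Convexity and Pinsker's inequality finish this case.

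**Case $S>A$.** Now $b=\min\{S,A\sqrt S\}$. Draw all values of $\phi$ and $\xi$ independently and uniformly.

*Counting collisions.* In both environments, the state sequences $\mathbf s=(s^1,\dots,s^H)$ of successive risky episodes are i.i.d. uniform and independent of the secret. Draw $n$ of them in advance. Let $n_{\mathbf s}$ be their multiplicities, and put $\mu=n/S^H$. We claim that, with probability at least $0.99$, every prefix $\mathbf p$ of length $H-j$, for $0\le j\le H$, satisfies
$$\sum_{\mathbf s\text{ extends }\mathbf p}\binom{n_{\mathbf s}}2\le\Gamma^3(1+S^j\mu^2).\tag{12}$$

Chernoff's bound gives $n_{\mathbf s}\le\Gamma\max\{1,\mu\}$, except with probability $e^{-\Gamma}$ for each $\mathbf s$. This suffices if $\mu\ge1$. If $\mu<1$, the indicators $\mathbf 1\{n_{\mathbf s}\ge2\}$ have mean at most $\mu^2$. They are negatively associated, so Chernoff's bound applies to their sums (Dubhashi and Ranjan, 1998). Except with probability $e^{-\Gamma}$, at most $\Gamma(1+S^j\mu^2)$ of those extending $\mathbf p$ are nonzero. Each contributes at most $\Gamma^2$ to (12). A union bound proves the claim. Condition on sequences satisfying (12).

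*The likelihood ratio.* Consider the tree whose nodes are the histories $v=(s^1,a^1,\dots,s^k,a^k)$, for $0\le k\le H$. The height of such a node is $H-k$. For a leaf, define
$$Q_v=\tfrac12\prod(1+\Delta y)+\tfrac12\prod(1-\Delta y),$$
where the products run over the signs observed in risky episodes with history $v$. For an internal node, define
$$Q_v=\prod_s\frac1A\sum_aQ_{v,s,a}.$$
By independence of the prior, $Q_\emptyset$ is the likelihood ratio of the mixture relative to the null.

Suppose a new sign $y$ is observed at a leaf whose earlier signs sum to $\Sigma$. The value at that leaf is multiplied by $1+\Delta y\zeta$, where $\zeta=\tanh(\Sigma\,\mathrm{artanh}\,\Delta)$. By induction up the tree, the value at each ancestor $v$ is multiplied by $1+yc_v$, where
$$c_v=\Delta\zeta\prod_{(v',s,a)}\frac{Q_{v',s,a}}{\sum_{a'}Q_{v',s,a'}}.\tag{13}$$
The product runs over the edges from $v$ to that leaf. The coefficient $c_v$ is determined before $y$ is seen.

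*The stopping argument.* Work under the null. Stop as soon as one of the following happens:

1. Some leaf with $k$ observations has $|\Sigma|>\Gamma\sqrt k$.
2. Some node has $|\log Q_v|>2/\Gamma$.

By Hoeffding's inequality, the first event has probability at most $2NTe^{-\Gamma^2/2}$.

Before stopping, the product in (13) is at most $2A^{-j}$ for a node of height $j$. Also $|\zeta|\le2\Delta\Gamma\sqrt k$, and $k$ is at most the number of earlier risky episodes with the same state sequence. Summing up to and including the stopping episode, and using (12),
$$
\sum c_v^2\le16\Gamma^5\Big[\Delta^4+\Big(\frac S{A^2}\Big)^j\Big(\frac{n\Delta^2}{S^H}\Big)^2\Big].
$$
Since $(b/S)^2=\min\{1,A^2/S\}$, the bracket is at most $2\Gamma^{-10}$. So $\sum c_v^2\le\Gamma^{-4}$ on every sample path.

The signs $y$ are conditionally unbiased. The maximal Azuma–Hoeffding inequality shows that $|\sum yc_v|\le1/\Gamma$ throughout, except with probability $2e^{-\Gamma^2/2}$. On this event,
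$$|\log Q_v|\le\Big|\sum yc_v\Big|+\sum c_v^2\le2/\Gamma$$
up to and including the stopping episode. There are at most $2N$ nodes. Thus, with probability at least $0.99$, neither stopping condition occurs, and $Q_\emptyset\ge e^{-2/\Gamma}\ge0.99$.

Including the failure probability of (12), the total variation distance is $\mathbb E_0(1-Q_\emptyset)_+\le0.03$. ∎

### B.3 Proof of Theorem 5.2

Write $R=R^{\rm fix}$, read $b^H/R$ as $\infty$ if $R=0$, and choose
$$\Delta=\Gamma^{-6}\min\{1,b^H/R\},\qquad n=\lfloor16KR/\Delta\rfloor.$$

If $n>T/2$, then $R^{\rm adv}\ge R\ge\Delta T/(32K)$.

Suppose $n\le T/2$. Under the null, each risky episode costs $\Delta/(4K)$ in expectation relative to a safe policy. The expected number of risky episodes is therefore at most $4KR/\Delta$. By Markov's inequality, there are at most $n$ of them with probability at least $3/4$. Since $n\Delta^2\le16K\Gamma^{-6}b^H\le\Gamma^{-5}b^H$, Lemma B.1 shows that this event has probability at least $1/2$ under the mixture.

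In each alternative, consider the policy that starts riskily, follows $\phi$, and ends with an action of sign $\xi$. Its expected loss is $(1/2-\Delta/4)/K$, and no policy does better. A safe episode has expected loss $1/(2K)$. So the learner's average regret under the mixture is at least
$$\frac12\cdot\frac T2\cdot\frac{\Delta}{4K}.$$
Some fixed sequence of kernels and losses attains at least this regret.

In both cases $R^{\rm adv}\ge\Delta T/(32K)$. Finally, $b^K=b^2b^H\le\Gamma b^H$, which proves the theorem. ∎

## C Proof of Lemmas

*Proof of Lemma 3.1.* Classify a visit to $z$ by the last pair $z'$, at or before the layer of $z$, that was played without having aborted.

If there is no such pair, the probe followed $\pi_q$ from the start. This case contributes at most $q(z)$.

Otherwise, playing $z'$ requires $u\le q(z')$, which has probability $q(z')$. Given that, the probability of continuing to $z$ in this manner is at most $\Pr_{\pi_q}[z\mid z']$. For $z'$ in the layer of $z$, this conditional probability means $\mathbf 1\{z'=z\}$. Each layer therefore contributes at most
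$$\sum_{z'}q(z')\Pr_{\pi_q}[z\mid z']=q(z).$$

Hence $q^{\rm pr}\le(K+1)q$. The vector $q^{\rm rest}$ is nonnegative and is an affine combination of solutions of the flow equations, so it lies in $\mathcal Q$. ∎

*Proof of Lemma 3.2.* Write $p_t(\tau)=\Pr[Y_t=\tau]$. Let $X_t$ and $m_t$ be the partial counts and their means. Put $e=m-\hat m$, $r_t=X_{t-1}-m_t$, and $U=\sqrt{\theta(\theta+\delta)}$.

Telescoping $\sum_\tau[(e+X_t-m_t)^2-X_t]/w$ over $t$ gives
$$
Z-\delta=-\sum_{t,\tau}\frac{p_t^2}{w}+2\sum_{t,\tau}\frac{(e+r_t)(\mathbf 1\{Y_t=\tau\}-p_t)}{w}.\tag{14}
$$

We have $1/w\le d/\theta\le\theta$ and $m\le w+|e|$. Consequently,
$$
\sum_\tau\frac{e^2}{w^2}\le\frac{\delta d}{\theta}\le U^2,\qquad
\sum_\tau\frac{m^2}{w^2}\le2U^2,\qquad
\frac1w,\ \frac{|e|}w,\ \frac mw\le2U.
$$
The first sum in (14) is at most
$$\alpha\sum_\tau\frac mw\le\alpha d\big(1+\sqrt{\delta/\theta}\big)\le2U.$$

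The second sum is a martingale. Except with probability $2de^{-\Gamma}$, Freedman's inequality gives $|r_t|\le2\Gamma(1+\sqrt m)$ for all $t$ and $\tau$. Also $|r_t|\le m+X$. Considering $m\ge1$ and $m<1$ separately yields
$$r_t^2\le16\Gamma^2(m+X),\qquad |r_t|/w=O(\Gamma U).$$

Next, $\sum_\tau mX/w^2$ is a sum of independent variables in $[0,4U^2]$ with total mean at most $2U^2$. It is therefore $O(\Gamma U^2)$, except with probability $e^{-\Gamma}$.

On these events, the martingale has increments $O(\Gamma U)$. Its total conditional variance is at most
$$2\sum_\tau\frac{me^2}{w^2}+32\Gamma^2\sum_\tau\frac{m(m+X)}{w^2}=O(U\delta+\Gamma^3U^2).$$
Stop the martingale before the predictable bound $|r_t|\le2\Gamma(1+\sqrt m)$ first fails, and apply Freedman's inequality once more. With total failure probability at most $(2d+3)e^{-\Gamma}$,
$$|Z-\delta|=O\big(\sqrt{\Gamma U\delta}+\Gamma^2U\big)=O\big(\Gamma^2\theta^{1/4}(\theta+\delta)^{3/4}\big).$$
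By Young's inequality, this is at most $\delta/2+O(\Gamma^8\theta)\le\delta/2+\Gamma^9\theta$. ∎

*Proof of Lemma 3.3.* Assume $W\ne\emptyset$, and let $Y=|W\cap\mathcal T(\sigma)|$. Then $\mathbb EY=|W|A^{-K}$.

Take two trajectories of $\pi^*$ whose state sequences have a longest common prefix of length $k$. They share exactly $k$ decision histories, so both belong to $\mathcal T(\sigma)$ with probability $A^{k-2K}$. Each trajectory has at most $S^{K-k}$ such partners. Therefore
$$\mathbb EY^2\le|W|A^{-2K}\sum_{k=0}^KA^kS^{K-k}\le|W|A^{-2K}(K+1)\max\{S,A\}^K.$$
The claim follows from $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. ∎
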